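# A SHORT CONVERGENCE PROOF FOR THE CONTINUOUS CQ-METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Hu, Zhu and Fang studied a continuous version of the CQ-algorithm for a solvable split convex feasibility problem in $\mathbb R^n$. For stepsizes $0<\gamma<2/\|A\|^2$, they proved that every trajectory converges to a solution with fixed point residual $o(1/\sqrt t)$. Under bounded linear regularity, they obtained exponential convergence for trajectories starting in the constraint set $C$. We give a short, self-contained proof of these results. It uses no fixed point theory, does not need the CQ-operator to be nonexpansive, and differentiates only squared distances to convex sets. For solvable problems, the argument covers every $\gamma>0$ and every initial point, including the exponential estimate under bounded linear regularity.

*2020 Mathematics Subject Classification.* 65K05, 65K10, 90C25.

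*Key words and phrases.* Split convex feasibility problem, dynamical system, CQ-algorithm, convergence rate.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$. The split convex feasibility problem (SCFP) of Censor and Elfving [5] asks for a point of the closed convex set
$$\Lambda=\{x\in C: Ax\in Q\}.$$
Byrne's CQ-algorithm [4] searches for such a point by iterating the operator
$$Tx=P_C\big(x-\gamma A^T(I-P_Q)Ax\big),$$
where $P_C$ and $P_Q$ are the metric projections and $\gamma>0$. Tan, Hu, Zhu and Fang [9] considered the corresponding dynamical system
$$\dot x(t)=\lambda\big(Tx(t)-x(t)\big),\qquad x(t_0)=x_0,\tag{1}$$
with $\lambda>0$. Their main result [9, Theorems 3.3 and 3.5] says that, for $\Lambda\ne\emptyset$ and $\gamma<2/\|A\|^2$:

- $x(t)$ converges to a point of $\Lambda$, and $\|Tx(t)-x(t)\|=o(1/\sqrt t)$;
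- if SCFP is boundedly linearly regular and $x_0\in C$, then $\operatorname{dist}(x(t),\Lambda)$ decays exponentially.

Two lines of earlier work apply to (1). The first treats $T$ as an abstract nonexpansive operator. In that setting, Boţ and Csetnek [3] proved convergence and the residual rate. Csetnek, Eberhard and Tam [6] proved exponential convergence under an error bound for $I-T$. This is the shortest route to the whole result that we know of. It requires showing that $T$ is nonexpansive and that its fixed point set is $\Lambda$. One then proves that the residual is nonincreasing by differentiating $Tx(t)$ almost everywhere, and converts the regularity of SCFP into an error bound for $I-T$.

The second line treats (1) as a gradient projection system for $\frac12\operatorname{dist}^2(Ax,Q)$. Antipin [1] and Bolte [2] proved convergence of such systems without a stepsize bound, and Bolte also considered initial points outside $C$. For $x_0\in C$, May [7] obtained the rate $o(1/t)$ for the objective, and exponential convergence under a global error bound. His proofs use the decrease of the objective, which can fail outside $C$.

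We take the Lyapunov inequality of the second line and add one observation. The velocity splits according to
$$Tx-x=(Tx-P_Cx)+(P_Cx-x).$$
To first order, the first summand increases neither $\operatorname{dist}(x,C)$ nor $\operatorname{dist}^2(Ax,Q)$. The second summand decays exponentially along the trajectory. The objective is therefore nonincreasing up to an exponentially small error, and this gives the residual rate from any initial point. None of the four steps of the operator route is needed.

Section 2 contains the facts about projections that we use, and Section 3 contains the proof. Section 4 treats linear equations, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

**Lemma 2.1.** *Let $K$ be a nonempty closed convex subset of a Euclidean space, and let $u,w$ be points of that space. Then:*

(a) *$\langle u-P_Ku,\,k-P_Ku\rangle\le0$ for all $k\in K$;*

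(b) *$\|P_Ku-P_Kw\|^2\le\langle u-w,\,P_Ku-P_Kw\rangle$, so $P_K$ is $1$-Lipschitz;*

(c) *$\operatorname{dist}^2(\cdot,K)$ is continuously differentiable, with gradient $2(I-P_K)$.*

*Proof.* These facts are classical. Part (a) holds because $s\mapsto\|u-P_Ku-s(k-P_Ku)\|^2$ attains its minimum over $[0,1]$ at $0$. Adding (a) for the pairs $(u,P_Kw)$ and $(w,P_Ku)$ gives (b). For (c), put $e=u-P_Ku$. Using (a) in the first step,
$$\|e\|^2+2\langle e,w-u\rangle\le2\langle e,w-P_Kw\rangle-\|e\|^2\le\operatorname{dist}^2(w,K)\le\|e+w-u\|^2.$$
The two outer terms differ by $\|w-u\|^2$, so the gradient at $u$ is $2e$. It is continuous by (b). $\square$

**Definition 2.2** (see [10]). SCFP is *boundedly linearly regular* if, for each open ball $B$ centered at $0$ that meets $\Lambda$, there is $\kappa>0$ such that
$$\operatorname{dist}(u,\Lambda)\le\kappa\operatorname{dist}(Au,Q)\qquad\text{for all }u\in C\cap B.$$

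The only result we quote is the Picard–Lindelöf theorem: if $F:\mathbb R^n\to\mathbb R^n$ is globally Lipschitz, then $\dot x=F(x)$, $x(t_0)=x_0$, has a unique $C^1$ solution on $[t_0,\infty)$.

## 3. Convergence and stability

Throughout this section we assume $\Lambda\neq\emptyset$, as the proofs in [9] do. The parameters $\gamma,\lambda>0$ and the point $x_0\in\mathbb R^n$ are arbitrary. Put
$$M=\sqrt{1+\gamma\|A\|^2}.$$

**Theorem 3.1.** *System (1) has a unique solution $x\in C^1([t_0,\infty);\mathbb R^n)$. Every point of $\Lambda$ is an equilibrium.*

*Proof.* By Lemma 2.1(b), $T-I$ is globally Lipschitz. If $z\in\Lambda$, then $Tz=P_Cz=z$. $\square$

The change of time $t\mapsto\lambda(t-t_0)$ reduces (1) to the case $\lambda=1$, $t_0=0$. We use this normalization in the next lemma and in the remaining proofs of this section. Along the trajectory, write
$$r=Ax-P_QAx,\qquad g=\gamma A^Tr,\qquad y=P_C(x-g),\qquad p=P_Cx,$$
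so that $\dot x=y-x$. The two constraint violations are
$$c=\operatorname{dist}(x,C)=\|x-p\|,\qquad q=\operatorname{dist}(Ax,Q)=\|r\|.$$
By Lemma 2.1(c),
$$(c^2)'=2\langle x-p,\dot x\rangle,\qquad \gamma(q^2)'=2\langle g,\dot x\rangle.\tag{2}$$

For a nonempty closed convex set $S\subset\Lambda$, which will be a single point or $\Lambda$ itself, put
$$V_S=\operatorname{dist}^2(x,S)+\gamma q^2.$$
Since $A(S)\subset Q$, we have $q\le\|A\|\operatorname{dist}(x,S)$. Hence
$$\operatorname{dist}^2(x,S)\le V_S\le M^2\operatorname{dist}^2(x,S).\tag{3}$$

**Lemma 3.2.** *For all $t\ge0$,*
$$V_S'\le-2\big(\|\dot x\|^2+\gamma q^2\big),\tag{4}$$
$$(c^2)'\le-2c^2,\qquad (q^2)'\le2\|A\|qc,\qquad \|\dot x\|\le c+\gamma\|A\|q.\tag{5}$$

*Proof.* Let $z=P_Sx$. Lemma 2.1(c) gives $V_S'=2\langle x-z+g,\dot x\rangle$. Since $Az\in Q$, Lemma 2.1(a) for $Q$ gives
$$\langle g,x-z\rangle=\gamma q^2+\gamma\langle r,P_QAx-Az\rangle\ge\gamma q^2.$$
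Since $z\in C$, Lemma 2.1(a) for $C$ gives
$$0\ge\langle x-g-y,\,z-y\rangle=\langle\dot x+g,\,\dot x+x-z\rangle=\|\dot x\|^2+\tfrac12V_S'+\langle g,x-z\rangle.$$
Together these prove (4).

Next, apply Lemma 2.1(a) to $x$ and $y\in C$, and Lemma 2.1(b) to $x-g$ and $x$. This yields
$$\langle x-p,y-p\rangle\le0,\qquad\langle g,y-p\rangle\le0,\qquad\|y-p\|\le\|g\|.$$
Since $\dot x=(y-p)+(p-x)$, it follows that
$$\langle x-p,\dot x\rangle\le-c^2,\qquad\langle g,\dot x\rangle\le\|g\|c,\qquad\|\dot x\|\le\|g\|+c.$$
By (2) and $\|g\|\le\gamma\|A\|q$, these give the three inequalities in (5). $\square$

We now deduce stability, convergence and the rates from this lemma.

**Theorem 3.3.** *Let $z\in\Lambda$. For every $\gamma,\lambda>0$ and $x_0\in\mathbb R^n$, the solution of (1) has the following properties:*

(i) *$\|x(t)-z\|\le M\|x(s)-z\|$ for $t\ge s\ge t_0$, so $z$ is Lyapunov stable;*

(ii) *$\displaystyle\int_{t_0}^\infty\Big(\|Tx(t)-x(t)\|^2+\gamma\operatorname{dist}^2(Ax(t),Q)\Big)dt<\infty$;*

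(iii) *$x$ is bounded and Lipschitz continuous on $[t_0,\infty)$.*

*Proof.* By (4), $V_{\{z\}}$ is nonincreasing, so (3) gives (i). Integrating (4) gives (ii). By (i), $x$ is bounded, hence so is $\dot x=Tx-x$. This gives (iii). $\square$

**Theorem 3.4.** *Suppose $\Lambda\ne\emptyset$. For every $\gamma,\lambda>0$ and $x_0\in\mathbb R^n$, the following hold as $t\to\infty$:*

(i) *$x(t)$ converges to an equilibrium $\bar x\in\Lambda$;*

(ii) *$\|Tx(t)-x(t)\|=o(1/\sqrt t)$ and $\operatorname{dist}(Ax(t),Q)=o(1/\sqrt t)$.*

*Proof.* The first inequality in (5) gives $c(t)\le c(0)e^{-t}$. As $q$ is bounded by Theorem 3.3(iii), the second gives $(q^2)'\le ae^{-t}$ for some constant $a\ge0$. Thus $h=q^2+ae^{-t}$ is nonincreasing. It is integrable by Theorem 3.3(ii), so
$$t\,q(t)^2\le t\,h(t)\le2\int_{t/2}^{t}h(s)\,ds\longrightarrow0.$$
The third inequality in (5) now gives $\|\dot x(t)\|=o(1/\sqrt t)$. This proves (ii).

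The trajectory is bounded, so $x(t_k)\to\bar x$ along some sequence $t_k\to\infty$. Since $c(t)\to0$ and $q(t)\to0$, we have $\bar x\in\Lambda$. By Theorem 3.3(i),
$$\sup_{t\ge t_k}\|x(t)-\bar x\|\le M\|x(t_k)-\bar x\|\longrightarrow0.$$
This proves (i). $\square$

**Theorem 3.5.** *Suppose that $\Lambda\ne\emptyset$ and that SCFP is boundedly linearly regular. For every $\gamma,\lambda>0$ and $x_0\in\mathbb R^n$, there is $\beta>0$ such that*
$$\operatorname{dist}(x(t),\Lambda)\le Me^{-\beta(t-t_0)}\operatorname{dist}(x_0,\Lambda)\qquad\text{for all }t\ge t_0.\tag{6}$$
*In particular, with $\bar t=t_0+\beta^{-1}\ln M\geq t_0$,*
$$\operatorname{dist}(x(t),\Lambda)\le e^{-\beta(t-\bar t)}\operatorname{dist}(x_0,\Lambda)\qquad\text{for all }t\ge\bar t.$$

*Proof.* The points $p(t)$ form a bounded subset of $C$, so Definition 2.2 applies to all of them with one constant $\kappa$. Hence
$$\operatorname{dist}(x,\Lambda)\le c+\kappa\operatorname{dist}(Ap,Q)\le(1+\kappa\|A\|)c+\kappa q.$$
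Also $c\le\|y-x\|=\|\dot x\|$, because $y\in C$. Put $N=1+(1+\kappa\|A\|)^2+\kappa^2/\gamma$. The Cauchy–Schwarz inequality and (4) give
$$V_\Lambda\le N\big(\|\dot x\|^2+\gamma q^2\big)\le-\tfrac N2V_\Lambda'.$$
Therefore $V_\Lambda(t)\le e^{-2t/N}V_\Lambda(0)$. Applying (3) and returning to the original time gives (6) with $\beta=\lambda/N$. $\square$

**Remark 1.** Theorems 3.4 and 3.5 contain Theorems 3.3 and 3.5 of [9]. Two auxiliary facts used there follow as by-products. Every equilibrium lies in $\Lambda$, by Theorem 3.4(i) applied to a constant trajectory. The set $C$ is invariant, because $c(t)\le c(0)e^{-t}$.

The exponential rate also passes to the trajectory itself, by the argument of [6, Theorem 3.2]. Take $z=P_\Lambda x(s)$ in Theorem 3.3(i) and let $t\to\infty$. This gives
$$\|x(s)-\bar x\|\le(1+M)\operatorname{dist}(x(s),\Lambda).$$

**Remark 2.** The preparatory Theorems 3.1 and 3.2 of [9] are recovered as well, with one correction. The integrands in [9, Theorem 3.2(ii), (iii)] appear without squares, although the inequality integrated in that proof contains the squares. Theorem 3.3(ii) above is the squared version. Without the square, their assertion (ii) is false (see Example 1). We make no claim about their assertion (iii) without the square.

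**Remark 3.** Several ingredients above are borrowed.

- Inequality (4) is the Lyapunov inequality of the gradient projection method [1, 2], specialized to SCFP. It is used with $S=\{z\}$ in [9], and a version with $S$ equal to the solution set is used in [7].
- Exponential attraction to $C$ is a familiar property of projection systems such as those in [11]. Invariance is proved by differentiating the squared distance in [8, Proposition 4].
- Integrating a monotone function over $[t/2,t]$ is a standard device, used in [3, 7, 9].

The simplification comes from two further steps. The estimate $(q^2)'\le2\|A\|qc$ replaces the monotonicity of the residual. Applying regularity at $P_Cx$ lets (4) give the exponential rate as well, so neither an invariance lemma nor a second Lyapunov computation is required.

## 4. Application to the linear equation problem

For $C=\mathbb R^n$ and $Q=\{b\}$, the set $\Lambda$ consists of the solutions of $Ax=b$, and (1) becomes
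$$\dot x=\lambda\gamma A^T(b-Ax).\tag{7}$$

**Theorem 4.1.** *Suppose that $Ax=b$ is solvable. Then the conclusions of Theorems 3.1 and 3.3–3.5 hold for (7), for all $\gamma,\lambda>0$ and $x_0\in\mathbb R^n$.*

*Proof.* Only regularity needs checking, and it is trivial if $A=0$. Otherwise, let $\sigma$ be the least positive singular value of $A$. For every $u$, the vector $u-P_\Lambda u$ is orthogonal to $\ker A$. Hence $\|Au-b\|\ge\sigma\operatorname{dist}(u,\Lambda)$. $\square$

## 5. Examples

In both examples $\lambda=1$, $t_0=0$, $C=\mathbb R\times\{0\}$ and $\Lambda=\{0\}$.

**Example 1** (the square on $\operatorname{dist}(Ax,Q)$ is needed). Let $A=I$ and $\gamma=1$, and let $Q$ be the closed unit disc centered at $(0,1)$. The trajectory from $(1,0)$ has the form $(s(t),0)$, where
$$q=\sqrt{1+s^2}-1,\qquad\dot s=-\frac{q}{1+q}\,s.$$
Thus $s(t)\ge\exp\big(-\int_0^tq\big)$. Theorem 3.4 gives $s(t)\to0$, so $\int_0^\infty\operatorname{dist}(Ax(t),Q)\,dt=\infty$.

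**Example 2** (the residual can increase for large $\gamma$). Let $A=(1\;\;1)$ and $Q=\{0\}$. The residual $v=Tx-x$ satisfies
$$v=\big(-\gamma(x_1+x_2),\,-x_2\big),\qquad\dot v=\big(-\gamma(v_1+v_2),\,-v_2\big).$$
For $x_0=(-2-1/\gamma,\,2)$ we get $v(0)=(1,-2)$ and $\langle v(0),\dot v(0)\rangle=\gamma-4$. When $\gamma>4$, the norm of the residual therefore increases initially. The monotonicity on which the rate proofs in [3, 9] rest fails here, while Theorem 3.4 still applies.

## 6. Conclusion

For a solvable SCFP in finite dimensions, stability, convergence and the $o(1/\sqrt t)$ residual rate of the continuous CQ-method all follow from Lemma 3.2. So does the exponential rate under bounded linear regularity. The lemma rests on four applications of the elementary projection inequalities, and it requires neither $\gamma<2/\|A\|^2$ nor $x_0\in C$.
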